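# On the Consistency and Convergence Rate of Rigid Motion Estimation under Arbitrary Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Tomasi proved that instantaneous camera motion can be estimated consistently from $m$ image velocities if the noise is isotropic and several moment and stability conditions hold. We remove isotropy and these conditions. We keep their setting of independent samples from an atomless feature distribution, with depth a function of image position. The noise need only have the same distribution as its negative. A single estimator is then consistent whenever the noise-free flow determines the motion.

Suppose also that inverse depth is locally integrable and that the features of finite depth do not lie on a cubic curve. Then the error is $O_P((m^{-1/2}+\eta)^{1/k})$ when a small fraction $\eta$ of the data is corrupted, where $k\in\{1,2,3\}$ is given by an explicit geometric criterion. We prove matching lower bounds under density and boundedness conditions and, for curved scenes with $k\ge2$, with the focus of expansion outside the image. We also show that no loss of at most exponential growth, applied to individual measurements, is infinite-sample unbiased under all anisotropic Gaussian noise.

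## 1 Introduction

A moving camera induces a field of image velocities, from which one tries to recover its rotation and its direction of translation. Each measurement brings an unknown depth with it, so it is not obvious that more measurements give a better estimate. Zhang and Tomasi [23, Theorem 5] proved that they do when the noise is isotropic. Their theorem also requires moment bounds, bounded inverse depth, uniformly nonvanishing small noise, and a non-degenerate, stably non-ambiguous scene. It gives no rate.

Isotropy is central to their argument. Tracking errors, however, are larger along an edge than across it, and their distribution changes with the local texture. We allow the noise to be anisotropic and heavy-tailed, and to vary over the image in an unknown way. We ask only that it be symmetric about zero.

Our main result, Theorem 4, has two parts. First, one estimator is consistent for every scene whose noise-free flow determines the motion, a condition that is also necessary. Second, if such a scene is regular (inverse depth is locally integrable, and the features of finite depth do not lie on a cubic curve), it belongs to one of three classes.

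| Order $k$ | Scene | Error |
|---|---|---|
| 1 | any scene not listed below | $O_P(m^{-1/2})$ |
| 2 | certain quadrics containing the line of travel, or a plane perpendicular to it | $O_P(m^{-1/4})$ |
| 3 | a circular cylinder containing the line of travel | $O_P(m^{-1/6})$ |

The estimator does not need to know $k$. Arbitrary corruption of a small fraction $\eta$ of the data adds $O(\eta^{1/k})$ to the error.

These exponents are optimal when the features have a density on a bounded region and the depths are bounded above and below. For curved scenes with $k\geq2$, the lower bound also needs the focus of expansion to lie outside that region.

The paper is arranged in the following way. Section 2 defines the estimator and Section 3 reviews earlier work. Section 4 proves the main theorem, gives the lower bounds, and explains why the estimators of [23] have to be replaced. Section 5 treats skewed noise and finite displacements. The longer proofs are in the appendices.

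## 2 Problem Statement

Write an image point as $x=(x_1,x_2,1)^T$. A camera motion $\alpha_*=(t,\omega)$ with $\|t\|=1$ produces the flow

$$v(x)=p(x)A(x)t+B(x)\omega,\qquad A(x)=\begin{bmatrix}1&0&-x_1\\0&1&-x_2\end{bmatrix},\qquad B(x)\omega=A(x)(\omega\times x).\tag{1}$$

The inverse depth $p\ge0$ is an unknown finite measurable function. Feature positions have an unknown distribution $\mu$ without atoms, and "a.e." refers to $\mu$. We call $(\mu,p,\alpha_*)$ a *scene*. The *focus of expansion* is the point where $A(x)t=0$, if there is one.

We observe $m$ independent copies of $(x,u)$, where $x\sim\mu$ and $u=v(x)+n$. The sample is *$\eta$-corrupted* if an adversary, after seeing it, replaces at most $\eta m$ of the pairs.

Let $[a,b]=a_1b_2-a_2b_1$. A candidate motion $\alpha=(s,\nu)$ with $\|s\|=1$ has two residuals,

$$e_\alpha(x,u)=[As,\;u-B\nu],\qquad g_\alpha(x,u)=As\cdot(u-B\nu).$$

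Without noise, the true motion satisfies the epipolar constraint $e_\alpha=0$ and the depth constraint $g_\alpha\ge0$. The estimators of [23] minimize $\sum_i|h_\alpha(x_i,u_i)|^q$, where $h_\alpha=e_\alpha/\|As\|$ and $q\geq1$.

We instead average residuals over image regions before taking their magnitude. For $j\ge1$, let $\mathcal D_j$ be the partition of the plane into half-open dyadic squares of side $2^{-j}$. For an array $y$ indexed by all these squares, put

$$\|y\|_*^2=\sum_{j\ge1}2^{-j}\sum_{Q\in\mathcal D_j}y_Q^2,\qquad (y^-)_Q=\min(y_Q,0).$$

For a function $f(x,u)$, define the arrays

$$(\Pi f)_Q=\mathbb E[f\,1_Q(x)],\qquad(\Pi_mf)_Q=\frac1m\sum_{i:\,x_i\in Q}f(x_i,u_i).$$

Each $\mathcal D_j$ is a partition, so

$$\|\Pi f\|_*\le\mathbb E|f|,\tag{2}$$

and likewise for $\Pi_m$. With $\psi=\tanh$, the empirical criterion is

$$T_m(\alpha)=\|\Pi_m\psi(e_\alpha)\|_*+\|(\Pi_m\psi(g_\alpha))^-\|_*.$$

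The true criterion $T$ is defined in the same way with $\Pi$ in place of $\Pi_m$. Our estimator is any measurable choice of

$$\hat\alpha\in\arg\min_\alpha\;\Big\{T_m(\alpha)+\|\nu\|/\sqrt m\Big\}.\tag{3}$$

A minimizer exists because the objective is continuous and coercive.

Discarding the levels $j>\lceil\log_2m\rceil$ changes $T_m$ by at most $2/\sqrt m$, which affects only the constants in Theorem 4. One evaluation then costs $O(m\log m)$ operations. As in [23], we analyze the global minimizer.

## 3 Previous Work

### 3.1 Ambiguity and Instability of Solutions

The surfaces whose flow has several interpretations were determined by Maybank [13], Horn [8] and Negahdaripour [16]. A curved surface has at most three interpretations. The surfaces on which the problem is singular to first order, including the circular cylinder, are classical in photogrammetry [9]. Fan, Kileel and Kimia [7] characterize the ill-posed instances of the five-point problem.

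We do not claim these surfaces as new. What we establish is the order of each singularity and the statistical rate that follows from it.

### 3.2 Algorithms for Noisy Data

Besides [23], the closest result is that of Zeng et al. [22]. For finite displacements, they obtain a linear-time estimator with error $O_P(m^{-1/2})$. They assume identically distributed isotropic Gaussian noise in one image, and a scene that lies on no ruled quadric through the camera centers.

Bias correction methods [10, 11] use a noise covariance known up to scale. Muhle et al. [15] handle anisotropy by using a covariance supplied for each feature. Tagawa and Yang [19] use weights built on rectangular image regions to reduce variance under white Gaussian noise.

### 3.3 Statistical Methods

Grouping observations to remove errors-in-variables bias goes back to Wald [21]. Replacing a conditional moment restriction by a complete family of unconditional ones is due to Bierens [2], and was used for estimation by Domínguez and Lobato [6]. Our $T_m$ is a version of the Cramér–von Mises statistic of Andrews and Shi [1], and the first part of Theorem 4 applies these ideas to motion estimation.

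It is also known that singular models can have rates $m^{-1/(2k)}$ [17, 18]. Our lower bound uses Le Cam's two-point method, with corruption treated in the spirit of [4].

## 4 Consistency

Following [23], we separate infinite-sample unbiasedness, which concerns $T$, from the convergence of $T_m$ to $T$.

### 4.1 Noise model

The noise is *symmetric* if, given $x$, the vectors $n$ and $-n$ have the same distribution. This distribution may depend on $x$ arbitrarily, and it need not have moments or a density. Isotropic noise is symmetric, as is any mixture of centered Gaussians.

Symmetry is used through one fact. For each $a\in\mathbb R^2$,

$$b\mapsto\mathbb E[\psi(b+a\cdot n)\mid x]\quad\text{is odd and strictly increasing.}\tag{4}$$

### 4.2 Infinite-sample unbiasedness

**Definition 1.** A motion $(s,\nu)$ *explains* the flow if $v-B\nu$ is a nonnegative multiple of $As$ a.e. The scene is *identifiable* if only $\alpha_*$ explains its flow.

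**Theorem 1.** *Under symmetric noise, $T$ is continuous, and $T(\alpha)=0$ if and only if $\alpha$ explains the flow.*

*Proof.* Continuity follows from (2) and dominated convergence.

By the martingale convergence theorem, a locally integrable function whose integrals over all dyadic squares are nonnegative is nonnegative a.e. Hence $T(\alpha)=0$ exactly when $\mathbb E[\psi(e_\alpha)|x]=0$ and $\mathbb E[\psi(g_\alpha)|x]\ge0$ a.e. By (4), this means that $e_\alpha(x,v(x))=0$ and $g_\alpha(x,v(x))\ge0$ a.e. Since $As$ vanishes at no more than one point, this is Definition 1. □

To obtain a rate, we need to know how quickly $T$ grows away from $\alpha_*$.

**Definition 2.** A scene is *regular* if $p$ is $\mu$-integrable on bounded sets and no nonzero cubic form in $x$ vanishes a.e. on $\{p>0\}$. For a regular scene, consider the equation

$$p(x)\det(d,t,x)+(t\times x)\cdot(N\times x)=0\quad\text{a.e.},\tag{5}$$

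whose unknowns are a unit vector $d\perp t$ and a vector $N\in\mathbb R^3$. The scene has *order* 1 if (5) has no solution, order 3 if it has a solution with $N$ parallel to $t$, and order 2 otherwise.

For the world point $P=x/p(x)$, equation (5) reads $\det(d,t,P)+(t\times P)\cdot(N\times P)=0$. This is a quadric containing the line $\mathbb Rt$. It is a circular cylinder when $N$ is parallel to $t$.

For example, let $\mu$ have a density. A camera approaching a wall, with $t=(0,0,1)$ and $p=1$, gives order 2. A camera flying along a cylindrical valley, with $t=(1,0,0)$ and $p=1+x_2^2$, gives order 3. Both scenes are identifiable, as shown at the end of Appendix A.

**Theorem 2.** *Let the noise be symmetric, and let the scene be identifiable and regular of order $k$. Then there is $c>0$ such that, for all $\alpha$,*

$$T(\alpha)\ge c\,\min\big(1,\|\alpha-\alpha_*\|^k\big).$$

*Proof.* See Appendix A. □

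### 4.3 Finite-sample convergence

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For any distribution of $(x,u)$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\eta$-corruption of the sample satisfies*

$$\sup_\alpha|T_m(\alpha)-T(\alpha)|\le C_0\sqrt{\log(2/\delta)/m}+4\eta.$$

*Proof.* See Appendix B. □

The two components now combine to give the main result.

**Theorem 4.** *Let the noise be symmetric, and let $\hat\alpha$ be given by (3).*

*(a) If the scene is identifiable and the sample is uncorrupted, then $\hat\alpha\to\alpha_*$ in probability. If the scene is not identifiable, then a scene with a different motion produces the same distribution of data.*

*(b) If the scene is identifiable and regular of order $k$, there are $C,r_0>0$, depending only on the scene and the noise distribution, with the following property. Whenever $\delta\in(0,1)$ and*

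$$r=\eta+\sqrt{\log(2/\delta)/m}\le r_0,$$

*the estimate from an $\eta$-corrupted sample satisfies, with probability at least $1-\delta$,*

$$\|\hat\alpha-\alpha_*\|\le C\,r^{1/k}.$$

*Proof.* Let $\Delta=\sup|T_m-T|$. Compare the objective in (3) at $\hat\alpha=(\hat s,\hat\nu)$ and at $\alpha_*$. Since $T(\alpha_*)=0$, we get

$$T(\hat\alpha)\le2\Delta+\|\omega\|/\sqrt m,\qquad\|\hat\nu\|\le\|\omega\|+\sqrt m\,\Delta.\tag{6}$$

(a) By Theorem 3, $\sqrt m\Delta$ is bounded in probability. Hence so is $\hat\nu$, and $T(\hat\alpha)\to0$ in probability. By Theorem 1, $T$ has a positive minimum on each compact set $\{\|\nu\|\le K,\ \|\alpha-\alpha_*\|\ge\epsilon\}$. This proves consistency.

If another motion explains the flow, the multiple in Definition 1 is an inverse depth for which that motion produces the same $v$.

(b) By (6) and Theorem 3, $T(\hat\alpha)\le C'r$ with probability at least $1-\delta$. Take $r_0<c/C'$ and apply Theorem 2. □

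Part (a) covers all the scenes and noise distributions of [23, Theorem 5]. The non-ambiguity condition there must be read up to the sign of $t$, which $|h_\alpha|$ cannot detect. With positive depths it implies identifiability, and (3) recovers the sign as well.

### 4.4 Optimality of the rates

Call a scene *standard* if $\mu$ has a density and bounded support, and $p$ lies between two positive constants. Standard scenes are regular.

**Theorem 5.** *Consider a standard scene of order $k$ with noise $\mathcal N(0,\sigma^2I)$, where $\sigma>0$ is known. If $k\ge2$, assume either that $A(x)t\ne0$ on the support of $\mu$, or that $p$ is a constant multiple of $t\cdot x$. Then there are $c,r_0>0$ with the following property.*

*Whenever $r=\eta+m^{-1/2}\le r_0$, there is a second scene, standard and identifiable, with the same $\mu$ and with flow uniformly within $\sigma r/2$ of $v$. On one of the two scenes, under a suitable $\eta$-corruption, any given estimator has error at least $c\,r^{1/k}$ with probability at least $1/4$.*

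*Proof.* See Appendix C. □

For these scenes, knowing the noise to be isotropic and Gaussian would therefore not improve the exponent in Theorem 4.

### 4.5 Limitations of some previous methods

The methods of [3] and [23] minimize a sum $\sum_i\rho(\alpha,x_i,u_i)$. One might hope to handle unknown anisotropy through a better choice of $\rho$. This fails even for Gaussian noise that is arbitrarily close to isotropic.

**Theorem 6.** *Let $\mu$ have a density and bounded support, and let $\mathcal S$ be a nonempty open set of positive definite $2\times2$ matrices. Let $\rho$ be measurable, with $|\rho(\alpha,x,u)|\le C_\alpha\exp(C_\alpha\|u\|)$. Then there are a standard identifiable scene of order 1 with feature distribution $\mu$, and noise $\mathcal N(0,\Sigma(x))$ with $\Sigma(x)\in\mathcal S$, for which the true motion is not the unique minimizer of $\mathbb E\rho(\alpha,x,u)$. The competing motion has a translation not parallel to the true one.*

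*Proof.* See Appendix D. □

Under isotropic Gaussian noise, the case $q=2$ of [23] is maximum likelihood with unconstrained depths. It still misses the optimal rate at orders 2 and 3.

**Theorem 7.** *Consider a standard scene of order $k\ge2$ with $A(x)t\neq0$ on the support of $\mu$, and uncorrupted data with noise $\mathcal N(0,\sigma^2I)$, $\sigma>0$. Any minimizer $\tilde\alpha$ of $\sum_ih_\alpha(x_i,u_i)^2$ satisfies*

$$\lim_{c\to0}\ \limsup_{m\to\infty}\ \mathbb P\big(\|\tilde\alpha-\alpha_*\|\le c\,m^{-1/(4k-2)}\big)=0.$$

*Proof.* See Appendix E. □

In the valley example on a bounded image, least squares has error of order at least $m^{-1/10}$, while (3) achieves $m^{-1/6}$.

## 5 Extensions

### 5.1 Skewed noise

Symmetry can be exchanged for zero mean and finite variance.

**Theorem 8.** *Let the scene be identifiable and regular of order $k$. Assume that $\mu$ has bounded support, $\mathbb E\|u\|^2<\infty$ and $\mathbb E[n|x]=0$. On uncorrupted data, estimator (3) with $\psi(z)=z$ has error $O_P(m^{-1/(2k)})$.*

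*Proof.* See Appendix F. □

### 5.2 Finite displacements

Let the camera undergo a rotation $U$ and a unit translation $t$. The match $z(x)\in\mathbb R^2$ of $x$ satisfies $(z,1)\propto Ux+p(x)t$, with $p>0$. We observe $u=z(x)+n$, so the noise is in one image, as in [22].

Let $\mathcal M$ be the set of matrices with singular values $(1,1,0)$. It contains the essential matrix $E_*=[t]_\times U$. Let $\hat E$ minimize $\|\Pi_m\psi((u,1)^TEx)\|_*$ over $\mathcal M$, with $\psi=\tanh$.

**Theorem 9.** *Let the noise be symmetric. Assume that $z$ is $\mu$-integrable on bounded sets, that $x$ is not confined a.e. to a cubic curve, and that $z(x)$ is not confined a.e. to a line. Assume that $\pm E_*$ are the only $E\in\mathcal M$ with $(z,1)^TEx=0$ a.e.*

*Then $\min_\pm\|\hat E\pm E_*\|$ obeys the bound of Theorem 4(b) with $k=3$. It obeys it with $k=1$ if the scene lies on no quadric containing the baseline.*

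*Proof.* See Appendix G. □

A quadric containing the baseline is ruled. For randomly sampled features satisfying these assumptions, the rate of [22] therefore holds under arbitrary symmetric noise.

## 6 Conclusion

Under symmetric noise, camera motion can be estimated consistently exactly when the noise-free flow determines it. For regular scenes, the rate is governed by an order $k\le3$ that can be read from equation (5).

The results have limits. The constants in Theorem 4(b) depend on the scene and the noise, and we do not claim that they are optimal. Theorem 5 leaves open the curved scenes of order 2 or 3 whose focus of expansion lies in the support of $\mu$. We have not analyzed a numerical method for minimizing (3), and we report no experiments.

## A Proof of Theorem 2

Steps 1 to 4 bound the noise-free residual from below, and Step 5 transfers the bound to $T$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on the scene.

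*Step 1: We put the noise-free residual in algebraic form.*

For vectors $s$ and $w$, let $sw$ denote the quadratic form $(s\cdot x)(w\cdot x)$. For a quadratic form $M$, let $L(M)=\operatorname{tr}(M)\|x\|^2-M$. Then $L(sw)=(s\times x)\cdot(w\times x)$. The map $L$ is invertible, because $\operatorname{tr}L(M)=2\operatorname{tr}M$.

Choose a right-handed orthonormal basis $(d_1,d_2,t)$, with coordinates $X,Y,Z$. Write $s=a_1d_1+a_2d_2+a_3t$ and $w=\nu-\omega$. The identity $[Ay,Ay']=\det(y,y',x)$ gives

$$b_\alpha(x):=e_\alpha(x,v(x))=p\det(s,t,x)+L(sw)=p\,(a_2X-a_1Y)+L(sw).\tag{7}$$

Thus $b_\alpha$ lies in the space $\mathcal V$ spanned by $pX$, $pY$ and the quadratic forms, with functions identified when equal a.e. This space has dimension at most 8, and we fix any norm on it. By regularity, two forms of the same degree, at most three, that agree a.e. are identical.

We shall prove that, near $\alpha_*$,

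$$\|b_\alpha\|\gtrsim\|\alpha-\alpha_*\|^k.\tag{8}$$

We use throughout that $\|sw\|\asymp\|w\|$ for unit $s$, and that $\|s-t\|\lesssim|a_1|+|a_2|$ near $t$.

*Step 2: We settle order 1 and normalize the other cases.*

The differential of $\alpha\mapsto b_\alpha$ at $\alpha_*$ sends $(\dot s,\dot\nu)$, with $\dot s\perp t$, to $p\det(\dot s,t,x)+L(t\dot\nu)$. A kernel vector with $\dot s=0$ has $\dot\nu=0$. A kernel vector with $\dot s\neq0$ rescales to a solution of (5). So if $k=1$, the differential is injective and (8) holds.

If $k\ge2$, take a solution $(d,N)$ of (5), with $N$ parallel to $t$ if $k=3$. Set $d_1=d$, and let $N_1,N_2,N_3$ be the coordinates of $N$. Then

$$pY=L(tN)=N_3(X^2+Y^2)-Z(N_1X+N_2Y).\tag{9}$$

Regularity implies $N\ne0$.

*Step 3: We prove (8) when $pX$ is not a quadratic form a.e.*

Here $b_\alpha=a_2pX+L(M)$ with $M=sw-a_1tN$. Hence $\|b_\alpha\|\asymp\beta:=|a_2|+\|M\|$. Since $\|w\|\lesssim\|M\|+|a_1|$, we have $\|\alpha-\alpha_*\|\lesssim\beta+|a_1|$. It is therefore enough to show that $|a_1|^k\lesssim\beta$.

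Evaluate $M$ at $y=\xi(a_3d_1-a_1t)+\zeta d_2$. Since $s\cdot y=a_2\zeta$,

$$M(y)=a_2\zeta\,(w\cdot y)+a_1^2\,\xi\,\big((a_3N_1-a_1N_3)\xi+N_2\zeta\big).$$

Comparing coefficients in $(\xi,\zeta)$ gives

$$a_1^2\big(|a_3N_1-a_1N_3|+|N_2|\big)\lesssim\beta.$$

If $k=2$, then $(N_1,N_2)\ne0$, and the bracket is bounded below near $\alpha_*$. If $k=3$, the bracket equals $|a_1N_3|$ with $N_3\neq0$. This proves (8).

*Step 4: We prove (8) when $pX$ equals a quadratic form $q$ a.e.*

The cubic forms $Yq$ and $X\,L(tN)$ agree a.e., so they are identical. Setting $Y=0$ and using (9) gives $N_1=N_3=0$. Thus $k=2$, and $p=\gamma Z$ a.e., where $\gamma=-N_2\ne0$.

The form $Z(a_2X-a_1Y)$ has trace zero, so

$$b_\alpha=L(M),\qquad M=sw-\gamma Z(a_2X-a_1Y).$$

Put $a=(a_1,a_2)$. As before, $\|\alpha-\alpha_*\|\lesssim\|M\|+\|a\|$.

If $a\neq 0$, evaluate $M$ at a point where $(X,Y)$ is a unit vector at $45^\circ$ to $a$ and $Z=-(a_1X+a_2Y)/a_3$. This point is bounded and orthogonal to $s$, and there $|M|=|\gamma|\|a\|^2/(2a_3)$. Hence $\|a\|^2\lesssim\|M\|$, which proves (8).

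*Step 5: We pass from $b_\alpha$ to $T$.*

Suppose the theorem fails. Then there are $\alpha_j\ne\alpha_*$ with

$$T(\alpha_j)/\min(1,\|\alpha_j-\alpha_*\|^k)\to0.\tag{10}$$

We pass to subsequences freely. Let $H_j(x)=\mathbb E[\psi(e_{\alpha_j})|x]$. Then $|H_j|\le1$, and $\int_QH_j\,d\mu\to0$ for every dyadic square $Q$. Indicators of these squares span a dense subspace of $L^1(\mu)$, so $\int fH_j\,d\mu\to0$ for all $f\in L^1(\mu)$.

Suppose that $\|w_j\|\to\infty$, with $s_j\to s$ and $w_j/\|w_j\|\to w$. Then $e_{\alpha_j}/\|w_j\|\to L(sw)$ pointwise. Hence $H_j\to\operatorname{sign}L(sw)$ wherever $L(sw)\neq0$. Taking $f=\operatorname{sign}L(sw)$ shows that the nonzero form $L(sw)$ vanishes a.e., contrary to regularity.

So the sequence is bounded, and Theorem 1 gives $\alpha_j\to\alpha_*$. By (8), $b_j:=b_{\alpha_j}$ is nonzero for large $j$. We may assume that $b_j/\|b_j\|\to b\neq0$ in $\mathcal V$. Expanding in a basis of $\mathcal V$ shows that this convergence holds a.e. and is dominated by a locally integrable function.

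By (4), $\mathbb E[\psi([As_j,n])|x]=0$. Therefore $H_j=b_j\lambda_j$, where

$$\lambda_j(x)=\mathbb E\Big[\int_0^1\psi'\big([As_j,n]+\tau b_j(x)\big)\,d\tau\;\Big|\;x\Big].$$

We have $0<\lambda_j\le1$, and $\lambda_j\to\lambda:=\mathbb E[\psi'([At,n])|x]>0$ a.e. Since $b\lambda$ is not zero a.e., some dyadic square $Q$ has $\int_Qb\lambda\,d\mu\ne0$. By dominated convergence, $\|b_j\|^{-1}\int_QH_j\,d\mu$ tends to this number.

Thus $\liminf T(\alpha_j)/\|b_j\|>0$. With (8), this contradicts (10). □

*The two examples.* For the cylinder, $b_\alpha=0$ implies $a_2=0$ and $sw=a_1N_3Z^2$. For the plane, it implies $sw=\gamma Z(a_2X-a_1Y)$. If $(a_1,a_2)\ne0$, then $s\cdot x$ must be proportional to $Z$ or to $a_2X-a_1Y$, which is impossible. So $s=\pm t$ and $w=0$, and positive depth excludes $s=-t$.

## B Proof of Theorem 3

We use two results from [20].

- A fixed monotone function composed with a finite-dimensional space of functions gives a VC-subgraph class. If this class is bounded by 1, its $L^2$ covering numbers are at most $(K/\epsilon)^K$ for $0<\epsilon<1$ under every probability measure, for some constant $K$ (Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).
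- If a pointwise measurable class with envelope $F$ has such covering numbers at radius $\epsilon\|F\|_2$, then $\mathbb E\sup_f|m^{-1}\sum_if(x_i,u_i)-\mathbb Ef|^2\le C_K\,\mathbb EF^2/m$ (Theorem 2.14.1).

The residuals $e_\alpha$ and $g_\alpha$ are polynomials of degree at most three in $(x_1,x_2,u_1,u_2)$. So the first result applies to $\{\psi(e_\alpha)\}$ and $\{\psi(g_\alpha)\}$ with an absolute $K$. Applying it to measures conditioned on $x\in Q$ gives the same covering bound for $\{\psi(e_\alpha)1_Q\}$, with envelope $1_Q$. Continuity in $\alpha$ gives pointwise measurability. The second result now yields

$$\mathbb E\sup_\alpha\|(\Pi_m-\Pi)\psi(e_\alpha)\|_*^2\le\sum_j2^{-j}\sum_{Q\in\mathcal D_j}\frac{C\mu(Q)}m=\frac Cm,$$

and likewise for $g_\alpha$.

The map $y\mapsto y^-$ is a contraction. Hence $\sup|T_m-T|\le S$, where

$$S=\sup_\alpha\big(\|(\Pi_m-\Pi)\psi(e_\alpha)\|_*+\|(\Pi_m-\Pi)\psi(g_\alpha)\|_*\big),\qquad\mathbb ES\le2\sqrt{C/m}.$$

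Replacing one measurement moves each empirical array by at most $2/m$ in norm, uniformly in $\alpha$. It therefore changes $S$ by at most $4/m$. The bounded differences inequality [14] gives $\mathbb P(S>\mathbb ES+y)\le\exp(-my^2/8)$. Replacing $\eta m$ measurements adds at most $4\eta$. □

## C Proof of Theorem 5

We first show that identifiability can always be restored by a small perturbation.

**Lemma 1.** *For every standard scene there is a bounded function $\phi$ such that $(\mu,p+\tau\phi,\alpha_*)$ is standard, identifiable and of order 1 for all small $\tau\ne0$.*

*Proof.* Take nine disjoint sets $S_j$ of positive measure. Suppose that for each $j$ there is a nonzero linear form $\ell_j$ in $X,Y$ with $1_{S_j}\ell_j\in\mathcal V$. These nine functions are linearly independent, whereas $\dim\mathcal V\le8$.

So some $\phi=1_{S_j}$ has $\phi\ell\notin\mathcal V$ for every nonzero linear form $\ell$ in $X,Y$. For $\tau\ne0$, the function $(p+\tau\phi)\ell$ is then never a quadratic form a.e. Thus (5) has no solution. By (7), any explanation of the flow has $s=\pm t$ and hence $w=0$. Positive depth gives $s=t$. □

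*Step 1: We find a curve along which the residual vanishes to order $k$.*

Use the basis of Appendix A. Let $\alpha_\epsilon=(s_\epsilon,\omega+w_\epsilon)$, where $s_\epsilon=(t+\epsilon d_1)/\sqrt{1+\epsilon^2}$. Equations (7) and (9) give the following values.

| $k$ | $w_\epsilon$ | $\sqrt{1+\epsilon^2}\;b_{\alpha_\epsilon}$ |
|---|---|---|
| 1 | $0$ | $-\epsilon\,pY$ |
| 2 | $\epsilon N$ | $\epsilon^2L(d_1N)$ |
| 3 | $\epsilon N_3(t-\epsilon d_1)$ | $-\epsilon^3N_3L(X^2)$ |

In every case, for small $\epsilon$ and on the support of $\mu$,

$$|b_{\alpha_\epsilon}|\lesssim|\epsilon|^k,\qquad\|\alpha_\epsilon-\alpha_*\|\ge|\epsilon|/2.\tag{11}$$

*Step 2: We choose an inverse depth $p'$ for $\alpha_\epsilon$ whose flow $v'$ satisfies $\sup\|v'-v\|\lesssim|\epsilon|^k$.*

If $k=1$, take $p'=p$.

If $At\ne0$ on the support, take $p'=g_{\alpha_\epsilon}(x,v(x))/\|As_\epsilon\|^2$. Then $\|v'-v\|=|b_{\alpha_\epsilon}|/\|As_\epsilon\|$, and the denominator is bounded below.

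If $p=\gamma Z$, then $N=-\gamma d_2$. Take $p'=\gamma\sqrt{1+\epsilon^2}\,(Z-\epsilon X)$. Since $d_2\times x=Zd_1-Xt$, equation (1) gives $v'-v=-\gamma\epsilon^2X\,Ad_1$.

In each case $p'\to p$ uniformly, so the new scene is standard for small $\epsilon$. By Lemma 1 we can make it identifiable while keeping $\sup\|v'-v\|\lesssim|\epsilon|^k$. Now take $\epsilon=c_1r^{1/k}$, with $c_1$ small enough that $\sup\|v'-v\|\le\sigma r/2$.

*Step 3: We show that the two scenes cannot be reliably distinguished.*

The Kullback–Leibler divergence between single measurements is at most $r^2/8$. By Pinsker's inequality, the total variation distance is at most $r/4$ for one measurement and at most $r\sqrt m/4$ for the sample.

If $\eta\le m^{-1/2}$, the latter is at most $1/2$.

Otherwise $r\le2\eta$, and the two samples can be coupled so that each pair of measurements differs with probability at most $\eta/2$. By Markov's inequality, with probability at least $1/2$ they differ in at most $\eta m$ places. On this event the adversary turns the second sample into the first.

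In both cases the observed distributions are within total variation distance $1/2$. The probabilities of an error of at least $\|\alpha_\epsilon-\alpha_*\|/2$ under the two scenes therefore sum to at least $1/2$. The theorem follows from (11). □

## D Proof of Theorem 6

We may shrink $\mathcal S$ to a ball whose closure consists of positive definite matrices. Choose distinct unit vectors $t,t'$ so close to $(0,0,1)$ that $t\cdot x$ and $t'\cdot x$ exceed $1/2$ on the support of $\mu$.

We use the classical planar ambiguity

$$(t'\cdot x)\,t=(t\cdot x)\,t'+(t'\times t)\times x.$$

It shows that $\alpha=(t,0)$ with $p=t'\cdot x$, and $\alpha'=(t',t'\times t)$ with $p'=t\cdot x$, give the same flow $v$. Put

$$D(x,z)=\rho(\alpha',x,v(x)+z)-\rho(\alpha,x,v(x)+z).$$

Suppose the theorem is false. Take $\phi$ from Lemma 1 for the first scene. Then, for every covariance field with values in $\mathcal S$ and every small $\tau\ne0$,

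$$\Phi(\tau):=\mathbb E\,D(x,\tau\phi At+n)>0.\tag{12}$$

Dominated convergence, applied to the shifted Gaussian densities, shows that $\Phi$ is continuous. Hence $\mathbb ED(x,n)\ge0$. Exchanging the two scenes gives the reverse inequality. So $\mathbb ED(x,n)=0$ for every such covariance field.

Let $F(x,\Sigma)$ be the mean of $D(x,z)$ for $z\sim\mathcal N(0,\Sigma)$. Fix $\Sigma_0\in\mathcal S$ and put $c(x)=F(x,\Sigma_0)$, so that $\int c\,d\mu=0$. Consider fields equal to $\Sigma$ on an arbitrary Borel set and to $\Sigma_0$ elsewhere. They show that $F(x,\Sigma)=c(x)$ a.e. By continuity in $\Sigma$, for a.e. $x$ this holds for all $\Sigma\in\mathcal S$ at once.

The natural statistic of an exponential family is complete when the natural parameter ranges over an open set [12, Theorem 4.3.1]. For centered Gaussians this statistic is $zz^T$, and every even function of $z$ is a function of it. Hence

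$$D(x,z)+D(x,-z)=2c(x)\quad\text{for a.e. }(x,z).$$

Since $n$ is symmetric and has a density, $\Phi(\tau)+\Phi(-\tau)=2\int c\,d\mu=0$. This contradicts (12). □

## E Proof of Theorem 7

Let $R_m(\alpha)$ be the sample mean of $h_\alpha^2$, and let $R=\mathbb ER_m$. Isotropy gives

$$R(\alpha)-R(\alpha_*)=\mathbb E\big[b_\alpha^2/\|As\|^2\big]\ge0.$$

By (11), this is $O(\epsilon^{2k})$ at $\alpha_\epsilon$.

Take smooth coordinates $\theta$ on a small five-dimensional ball centered at $\alpha_*$. On this ball $\|As\|$ is bounded below, so each $\theta$-derivative of $h_\alpha^2$ is $O(1+\|n\|^2)$. Therefore $W_m=\sqrt m(R_m-R)$ has bounded mean square in the Sobolev space $H^5$, which embeds in $C^2$. Uniformly on the ball,

$$W_m(\theta)-W_m(0)=\zeta_m\cdot\theta+O_P(1)\|\theta\|^2,$$

where $\zeta_m=\nabla W_m(0)$ is asymptotically normal.

Let $\xi_m$ be the derivative of $W_m$ along $\alpha_\epsilon$ at $\epsilon=0$, and put $a=At/\|At\|$. The direction of $As_\epsilon$ turns with initial angular speed $[At,Ad_1]/\|At\|^2=Y/\|At\|^2$. Since $b_{\alpha_\epsilon}=O(\epsilon^2)$,

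$$\partial_\epsilon h_{\alpha_\epsilon}^2\big|_{\epsilon=0}=-\frac{2Y}{\|At\|^2}\,[a,n]\,(a\cdot n).$$

This has finite positive variance, so $\xi_m$ has a nondegenerate normal limit.

Put $r_m=m^{-1/(4k-2)}$, so that $r_m^{2k}=r_m/\sqrt m$. Let $J(\alpha)=r_m^{-2k}(R_m(\alpha)-R_m(\alpha_*))$, and fix $c\in(0,1)$. At $\epsilon=-\operatorname{sign}(\xi_m)\sqrt c\,r_m$,

$$J(\alpha_\epsilon)\le Cc^k-\sqrt c\,|\xi_m|+o_P(1).$$

On the set $\|\alpha-\alpha_*\|\le cr_m$, we have $J\ge-Cc\|\zeta_m\|-o_P(1)$. A minimizer can therefore lie in this set only if

$$|\xi_m|\le C\sqrt c\,(1+\|\zeta_m\|)+o_P(1).$$

The upper limit of the probability of this event tends to zero with $c$. □

## F Proof of Theorem 8

Property (4) holds for $\psi(z)=z$, so Theorem 1 still applies. Put $D=\|\alpha-\alpha_*\|$.

We have $T(\alpha)\ge\|\Pi b_\alpha\|_*$, and $b\mapsto\|\Pi b\|_*$ is a norm on $\mathcal V$. For small $D$, this norm of $b_\alpha$ is $\gtrsim D^k$ by (8). For large $D$, it is $\gtrsim D$ by (7). In between, $T$ is bounded below by compactness. Hence $T(\alpha)\ge c\min(D^k,D)$.

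Both residuals are linear combinations of finitely many fixed square-integrable functions $f$, with coefficients $O(1+D)$. Each such $f$ satisfies $\mathbb E\|(\Pi_m-\Pi)f\|_*^2\le\mathbb Ef^2/m$. Thus $|T_m-T|\le(1+D)\Delta$ for all $\alpha$, with $\Delta=O_P(m^{-1/2})$.

At $\hat\alpha$ we obtain

$$c\min(D^k,D)\le(2+D)\Delta+\|\omega\|/\sqrt m.$$

This forces $D<1$ with probability tending to one, and then $D^k=O_P(m^{-1/2})$. □

## G Proof of Theorem 9

*Step 1: We reduce to a noise-free inequality.*

Let $\mathcal K=\{F:(z,1)^TFx=0\text{ a.e.}\}$. The noise-free residual is linear in $E$, locally integrable, and has kernel $\mathcal K$. The set $\mathcal M$ is compact, and the criterion is even in $E$. Appendix B, Step 5 of Appendix A and the proof of Theorem 4(b) therefore apply once we show that

$$\operatorname{dist}(E,\mathcal K)\gtrsim\|E-E_*\|^k\quad\text{for }E\in\mathcal M\text{ near }E_*.\tag{13}$$

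Replacing $E$ by $U^TE$ and $t$ by $U^Tt$, we may take $U=I$. Then $E_*=[t]_\times$, and $F\in\mathcal K$ means $(x+pt)^TFx=0$ a.e.

*Step 2: We treat $k=1$.*

If (13) fails for $k=1$, then $\mathcal K$ contains a nonzero $F$ tangent to $\mathcal M$ at $E_*$. The Frobenius norm and the determinant are constant on $\mathcal M$, so $F\perp E_*$ and $t^TFt=0$.

The polynomial $(P+t)^TFP$ in $P$ vanishes identically only for multiples of $E_*$, so it is nonzero. It vanishes at the scene points $P=x/p$ and on the baseline $\mathbb Rt$. The scene thus lies on a quadric containing the baseline.

*Step 3: We reduce the general case to a bound on $\mathcal K$.*

Consider Demazure's cubic map [5],

$$\Gamma(F)=2FF^TF-\operatorname{tr}(FF^T)F.$$

If $F$ has singular values $\sigma_i$, then $\Gamma(F)$ has singular values $\sigma_i|2\sigma_i^2-\sum_j\sigma_j^2|$. So $\Gamma$ vanishes exactly on the multiples of elements of $\mathcal M$. We claim that

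$$\|\Gamma(F)\|\gtrsim\operatorname{dist}(F,\mathbb RE_*)^3\quad\text{for }F\in\mathcal K\text{ near }E_*.\tag{14}$$

Granting this, let $F$ be the orthogonal projection of $E$ onto $\mathcal K$. Since $\Gamma(E)=0$, we have $\|\Gamma(F)\|\lesssim\|E-F\|$. Since $\|E\|=\|E_*\|$,

$$\|E-E_*\|\lesssim\operatorname{dist}(E,\mathbb RE_*)\le\|E-F\|+\operatorname{dist}(F,\mathbb RE_*)\lesssim\|E-F\|^{1/3}.$$

This is (13) with $k=3$.

*Step 4: We prove (14).*

The claim is trivial if $\dim\mathcal K=1$.

Suppose that $\mathcal K$ has a basis $E_*,F_1$. Then $\Gamma(E_*+\lambda F_1)$ is a polynomial in $\lambda$ of degree at most three. By the uniqueness assumption it is not identically zero. Its norm is therefore $\gtrsim|\lambda|^3$ near zero, and (14) follows by homogeneity.

Suppose finally that $\dim\mathcal K\ge3$. On $\mathcal K$, the map $F\mapsto F^Tt$ has kernel $\mathbb RE_*$, since any $F$ in that kernel is skew-symmetric. So there are independent linear forms $\ell_1,\ell_2$ and quadratic forms $q_1,q_2$ with $p\ell_i=q_i$ a.e. The cubic forms $\ell_2q_1$ and $\ell_1q_2$ are then identical. It follows that $p=a\cdot x$ a.e. for some vector $a$.

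The matrix $H=I+ta^T$ is invertible, because $z$ is not confined to a line. Hence

$$\mathcal K=\{F:H^TF\text{ is skew-symmetric}\}=\{[s]_\times H:s\in\mathbb R^3\},$$

and $s=t$ gives $E_*$.

For unit $s$, the squared nonzero singular values of $F=[s]_\times H$ are the eigenvalues of the form $HH^T$ restricted to $s^\perp$. Now $HH^T=I+ty^T+yt^T$, where $y=a+\frac12\|a\|^2t$. Therefore

$$\sigma_1^2-\sigma_2^2=2\,\|s\times t\|\,\|s\times y\|.$$

Uniqueness implies $y\ne0$, so $\|s\times y\|\gtrsim\|s\times t\|$ for $s$ near $t$. Thus

$$\|\Gamma(F)\|\ge\sigma_1(\sigma_1^2-\sigma_2^2)\gtrsim\|s\times t\|^2\gtrsim\operatorname{dist}(F,\mathbb RE_*)^2.$$

By homogeneity, this gives (14). □
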